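\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\up}{\bar{\phi}}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{Pure Saddle Points:\\ A Minimax Theorem for Convex-Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

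\begin{abstract}
In a convex-concave game the order of play does not matter. We prove a counterpart of this fact for convex-submodular games, in which one player picks a point of a convex set in $\R^d$, the other picks $k$ elements of a ground set, and the payoff is convex in the point and monotone submodular in the set. Adibi, Mokhtari and Hassani, who introduced these games, showed that approximate saddle points are intractable for every approximation factor. We show that the obstruction occurs only when $k\le d$. For every $k>d$, and even for payoffs that are only quasiconvex, a single set of $k$ elements secures a positive fraction of the minimax value against all points at once. For quasiconvex payoffs the optimal fraction is
\[
1-\Big(\frac{d}{d+1}\Big)^{d+1}-O\Big(\frac dk\Big),
\]
and the leading term is exact in every dimension. The proof is topological. It selects near-optimal sets continuously along an arbitrary $d$-parameter family of submodular functions. For smooth convex payoffs we also give a deterministic polynomial-time algorithm that finds a pure saddle point with factor $1-1/e-O(d/k)$, where $1-1/e$ is the limit for efficient algorithms.
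\end{abstract}

\section{Introduction}

Continuous minimax optimization rests on the minimax theorem. In the form due to \citet{sion}, it says that minimization and maximization commute for semicontinuous payoffs on compact convex sets, provided the payoff is quasiconvex in one variable and quasiconcave in the other. Each player therefore has one action that is safe against every reply, and this action certifies the optimality of the opponent's.

\citet{amh} began the study of games in which the maximizer makes a discrete choice. Let $\X\subset\R^d$ be compact and convex, let $V$ be a set of $n$ elements, and let $f:\X\times2^V\to\R_+$ be convex in its first argument and monotone submodular in its second. Under a cardinality constraint, their \emph{convex-submodular minimax problem} is
\begin{equation}\label{eq:main}
\OPT=\min_{x\in\X}\max_{|S|\le k}f(x,S).
\end{equation}
Typically $x$ is a model and $S$ is a selection of data points, scenarios or facilities. Their first goal was an approximate saddle point, and their first theorem says that finding one is NP-hard for every positive factor. They therefore turned to a one-sided notion, which asks only for a good point $x$. For the maximizer they obtained a union of $O(1/\epsilon^2)$ feasible sets.

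This leaves the basic structural question open. Is there a \emph{single feasible set} that does well against every $x$? Equivalently, how far can $\max_{|S|\le k}\min_xf(x,S)$ fall below $\OPT$? The function $S\mapsto\min_xf(x,S)$ is a minimum of infinitely many submodular functions and is in general not submodular, so the greedy analysis does not apply to it. We show that the answer is governed by the relation between the budget $k$ and the dimension $d$.

\begin{table}[t]
\centering\small
\caption{Guarantees for one set that must do well against every $x\in\X$. Additive errors $\epsilon$ are omitted. Ratios are relative to $\OPT$, except in the third row, where the benchmark is the smaller max-min value.}\label{tab}
\vspace{2mm}
\begin{tabular}{lllll}
\toprule
Result & Dependence on $x$ & Size & Ratio & Efficient\\
\midrule
\citet{bks} & convex & $k(d+1)$ & $1$ & no\\
\citet{amh} & convex & $O(k/\epsilon^2)$ & $1-1/e$ & yes\\
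\citet{sm} & affine, on a simplex & $k$ & $1-1/e-\tilde O((d/k)^{1/3})$ & yes\\
\midrule
Theorem~\ref{thm:minimax} & quasiconvex & $k$ & $1-(\frac d{d+1})^{d+1}-O(d/k)$ & no\\
Theorem~\ref{thm:alg} & convex & $k$ & $1-1/e-O(d/k)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

\noindent\textbf{A minimax theorem with a sharp constant.}
For $s\ge0$ put
\[
\psi_d(s)=1-\Big(1-\frac{s}{d+1}\Big)_+^{d+1}\ \ge\ 1-e^{-s},
\]
where $a_+=\max\{a,0\}$. For $k>d$, under Sion's hypotheses on the variable $x$, we prove
\begin{equation}\label{eq:headline}
\max_{|S|\le k}\min_{x\in\X}f(x,S)\ \ge\ \psi_d\Big(\frac{k-d}{k+d+1}\Big)\cdot\min_{x\in\X}\max_{|S|\le k}f(x,S)
\end{equation}
(Theorem~\ref{thm:minimax}). There is no smoothness or Lipschitz condition, no bound on the value of single elements, and no dependence on $n$. As $k$ grows, the factor tends to $\psi_d(1)$, which equals $3/4$ on a line and $19/27$ in the plane and decreases to $1-1/e$. This limit is optimal in every dimension, and no positive factor is possible for $k\le d$ (Theorem~\ref{thm:upper}). For a general matroid constraint, an independent set together with $2d$ further elements secures half of the minimax value (Theorem~\ref{thm:matroid}).

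\vspace{3mm}
\noindent\textbf{An efficient algorithm for pure saddle points.}
For smooth convex payoffs we compute both halves of a saddle point deterministically in polynomial time, with factor $1-\exp(-\frac{k-d}{k+d+1})$ (Theorem~\ref{thm:alg}). A randomized version covers nonsmooth Lipschitz payoffs. If the set may be larger, then $d+\lceil(k+d+1)\ln(1/\eta)\rceil$ elements give the factor $1-\eta$. Table~\ref{tab} compares these results with earlier ones.

\vspace{3mm}
\noindent\textbf{Maximizing with the Lov\'asz extension.}
Submodular maximization usually relies on the multilinear extension. We use the Lov\'asz extension, which is convex and normally serves for minimization. Its convexity lets us push a whole $d$-parameter family of fractional solutions, continuously and almost without loss, to points with at most $d+1$ fractional coordinates. At such points a greedy step on the Lov\'asz extension is nearly as cheap as a greedy step on sets. Both the existence proof and the algorithm alternate these two operations.

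\subsection{Related Work}

\citet{zhang} extended the one-sided $1-1/e$ guarantee of \citet{amh} to matroids. \citet{mualem} study submodular minimax problems in which both variables are sets, and \citet{farzin} study problems in which the set is chosen by the minimizer. For the maximizer, good \emph{distributions} over feasible sets can be computed \citep{chen,staib}. In a game that is convex in $x\in\R^d$, some optimal distribution has at most $d+1$ atoms \citep{bks}, so their union attains $\OPT$ with $k(d+1)$ elements. If $f$ is additive in $S$, the counting argument behind the Shapley--Folkman lemma \citep{starr,ae} reduces this number to $k+d$. To our knowledge, no constant-factor inequality like \eqref{eq:headline} was known for general convex-submodular functions.

The closest line of work concerns $m$ monotone submodular objectives. This is the case in which $\X$ is a simplex of dimension $m-1$ and $f$ is affine in $x$. It is inapproximable for unrestricted $m$ \citep{krause}, which is the source of the hardness theorem of \citet{amh}. The factor $1-1/e-\epsilon$ was obtained for constant $m$ by \citet{cvz}, for $m=o(k/\log^3k)$ by \citet{udwani}, and for $k\ge108\,\epsilon^{-3}m\log m$ by \citet{sm}. These methods set aside valuable elements for each objective and then use concentration. Applied to a fine net of a general $\X$, they need a budget exponential in $d$.

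Our selection theorem for $d=1$ is related to the problem of turning one good set into another by small changes \citep{om}. \citet{balkanski} recently found the threshold $3/4$ for a problem of this kind with arriving elements, and their rows-and-columns instance has the same product form as our tight example. We also use several classical ideas. Our growth step is modeled on continuous greedy \citep{ccpv}. Our algorithm rounds by moving in a null space, as in \citet{bf}, along directions of convexity, as in pipage rounding \citep{as}. Combining a continuous selection with Brouwer's theorem goes back at least to \citet{browder}.

\section{A Minimax Theorem for Convex-Submodular Functions}

Throughout, $k,d\ge1$ and, unless stated otherwise, $\X\subset\R^d$ is nonempty, compact and convex. A simplex with $d+1$ vertices is regarded as a subset of $\R^d$. A set function $g$ is monotone if $g(S)\le g(T)$ for $S\subseteq T$, and submodular if $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$ for all $S,T$. We write $S+e$ for $S\cup\{e\}$ and $\|\cdot\|$ for the Euclidean norm.

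\begin{defi}
A function $f:\X\times2^V\to\R_+$ is \emph{quasiconvex-submodular} if every $f(x,\cdot)$ is monotone and submodular, and every $f(\cdot,S)$ has closed convex sublevel sets. It is \emph{convex-submodular} if in addition every $f(\cdot,S)$ is convex.
\end{defi}

Let $\up(x)=\max_{|S|\le k}f(x,S)$ and $\lo(S)=\min_{x\in\X}f(x,S)$, so that $\OPT=\min_x\up(x)$. The minima are attained by lower semicontinuity.

\begin{defi}[\citealp{amh}]
A pair $(\hat x,\hat S)$ with $\hat x\in\X$ and $|\hat S|\le k$ is an \emph{$(\alpha,\epsilon)$-saddle point} if $\alpha\up(\hat x)-\lo(\hat S)\le\epsilon$.
\end{defi}

An $(\alpha,0)$-saddle point exists exactly when some feasible set has $\lo(S)\ge\alpha\,\OPT$. In our main theorem the set has its own budget $K$. The case $K=k$ is \eqref{eq:headline}.

\begin{theorem}[Minimax theorem]\label{thm:minimax}
Let $f$ be quasiconvex-submodular. For every integer $K\ge d$ there is a set $S$ with $|S|\le K$ such that
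\[
f(x,S)\ \ge\ \psi_d\Big(\frac{K-d}{k+d+1}\Big)\,\OPT\qquad\text{for all }x\in\X.
\]
\end{theorem}

The next result shows that the entire curve $\psi_d$ is optimal when $d$ is small compared with $k$. Let $\gamma_{\rm q}(k,d)$ and $\gamma_{\rm c}(k,d)$ be the infima of $\max_{|S|\le k}\lo(S)/\OPT$ over quasiconvex-submodular and convex-submodular instances with $\OPT>0$, respectively. Clearly $\gamma_{\rm q}\le\gamma_{\rm c}$.

\begin{theorem}[Upper bounds]\label{thm:upper}\leavevmode
\begin{enumerate}
\item[(a)] For all $k,d$ there is a continuous quasiconvex-submodular function with $\OPT=1$ and $\lo(S)\le\psi_d(|S|/k)$ for every $S$.
\item[(b)] $\gamma_{\rm c}(k,d)\le(k-d)_+/k$.
\item[(c)] If $1\le j\le d<k$, then $\gamma_{\rm c}(k,d)\le(1+1/j)\big(1-e^{-(k-d+j)/k}\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
If $k\le d$, then $\gamma_{\rm q}=\gamma_{\rm c}=0$. If $k>d$, then
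\[
\psi_d(1)-\frac{2d+1}{k+d+1}\le\gamma_{\rm q}\le\psi_d(1),
\qquad
\frac{k-d}{2k+1}\le\gamma_{\rm q}\le\gamma_{\rm c}\le\frac{k-d}{k}.
\]
In particular, $\lim_{k\to\infty}\gamma_{\rm q}(k,d)=1-(\frac d{d+1})^{d+1}$. Both ratios tend to $1-1/e$ when $d\to\infty$ and $d/k\to0$.
\end{corollary}

The corollary follows from the two theorems because $\psi_d$ is $1$-Lipschitz and $\psi_d(s)\ge1-e^{-s}\ge s/(1+s)$. Its last claim uses part (c) with $j=d$.

\begin{remark}\label{rem:xos}
Submodularity is essential. If $f(x,\cdot)$ is only a maximum of nonnegative additive functions, the ratio can be as small as $1/(d+1)$ however large $k$ is, even when $f$ is convex in $x$. See Appendix~\ref{app:upper}.
\end{remark}

We now explain the proof of Theorem~\ref{thm:minimax}. For $y\in[0,1]^V$ let $S_\theta(y)=\{e:y_e>\theta\}$ and $\supp y=S_0(y)$. A coordinate is \emph{fractional} if it lies in $(0,1)$.

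\begin{defi}
The \emph{Lov\'asz extension} of $f$ is $F(x,y)=\int_0^1f(x,S_\theta(y))\,d\theta$.
\end{defi}

We use the following facts \citep{edmonds,lovasz}. The function $F(x,\cdot)$ is convex. Order $V$ so that the coordinates of $y$ are nonincreasing, with ties broken arbitrarily. Let $V_e$ be the set of elements before $e$, and put $w_e(x)=f(x,V_e+e)-f(x,V_e)$. Then, for all $x\in\X$ and $y'\in[0,1]^V$,
\begin{equation}\label{eq:edmonds}
F(x,y)=f(x,\emptyset)+\ip{w(x)}{y},\qquad F(x,y')\ge F(x,y)+\ip{w(x)}{y'-y}.
\end{equation}

The main step is to construct an approximate best response that is continuous in $x$ and has small support. This step needs no convexity in $x$.

\begin{theorem}[Continuous selection]\label{thm:select}
Let $\X\subset\R^d$ be compact. Let $f:\X\times2^V\to[0,1]$ be lower semicontinuous in $x$ and monotone submodular in $S$, with $\up(x)=1$ for all $x$. For every integer $K\ge d$ and every $\epsilon>0$ there is a continuous map $y:\X\to[0,1]^V$ such that, for all $x$,
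\[
|\supp y(x)|\le K,\qquad F(x,y(x))\ge\psi_d\Big(\frac{K-d}{k+d+1}\Big)-\epsilon .
\]
\end{theorem}

To see where $\psi_d$ comes from, let $U=\supp y$ and let $O$ be an optimal set at $x$. Moving $y$ a fraction $q$ of the way toward $\one_{U\cup O}$ multiplies the deficit $1-F(x,y)$ by $1-q$. If $y$ has at most $d+1$ fractional coordinates, the move increases $\|y\|_1$ by at most $q(k+d+1)$. Convexity of $F(x,\cdot)$ then lets us restore the bound on the number of fractional coordinates, for all $x$ at once. Since $\X$ has dimension at most $d$, we can arrange that each point takes part in at most $d+1$ moves. The deficit is largest when these moves have equal lengths, which gives $\psi_d$. Brouwer's theorem finally turns the continuous response into one fixed set.

The same method applies to matroids. Here extra elements cannot be avoided. For example, take $f(x,S)=\sum_{e\in S}x_e$ on the simplex with $d+1$ vertices and the uniform matroid of rank one. Any positive guarantee needs $d$ extra elements.

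\begin{theorem}[Matroid constraints]\label{thm:matroid}
Let $f$ be quasiconvex-submodular and let $(V,\I)$ be a matroid. There are $I\in\I$ and $E\subseteq V$ with $|E|\le2d$ such that
\[
\min_{x\in\X}f(x,I\cup E)\ \ge\ \frac12\,\min_{x\in\X}\max_{S\in\I}f(x,S).
\]
\end{theorem}

\section{Algorithms}

When $f$ is convex in $x$, so is $F$. We can then replace the map $y(\cdot)$ by a single vector $y$, and Brouwer's theorem by convex minimization. We count arithmetic operations on real numbers, evaluations of $f$ and $\nabla_xf$, and projections onto $\X$.

\begin{assumption}\label{as:smooth}
Each $f(\cdot,S)$ extends to a convex function on $\R^d$ with an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:bounded}
The diameter of $\X$ is at most $R$, and $f\le B$ and $\|\nabla_xf\|\le M$ on $\X\times2^V$.
\end{assumption}

We take $L,R,B,M>0$. Fix an integer $K>d$, an accuracy $\epsilon>0$ and a point $x_0\in\X$. Put $\ell=K-d$ and $\kappa=k+d+1$, and set
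\begin{equation}\label{eq:par}
\begin{gathered}
\sigma=\frac{\epsilon}{R^2},\qquad h=\min\Big\{1,\frac{\sigma}{4L}\Big\},\qquad
T=\Big\lceil\max\Big\{\frac{\ell}{h},\frac{16M^2\ell\kappa}{\sigma\epsilon}\Big\}\Big\rceil,\\
\delta=\frac{\ell}{\kappa T},\qquad\tau=\frac{\delta\epsilon}{16n},\qquad\xi=\min\Big\{\sigma,\frac{\tau h^2}{4n}\Big\}.
\end{gathered}
\end{equation}
We measure progress by the regularized value
\begin{equation}\label{eq:G}
G(y)=\min_{x\in\X}\Big\{F(x,y)+\frac\sigma2\|x-x_0\|^2\Big\},
\end{equation}
whose unique minimizer is denoted by $x^*(y)$. The algorithm uses two subroutines.

\vspace{2mm}
\noindent\textbf{Response subroutine.}
\textsc{Respond}$(y)$ runs projected gradient descent on \eqref{eq:G}. It returns a point $x\in\X$ with $M\|x-x^*(y)\|\le\xi/2$. For any requested set $S$, it also supplies a number $a(S)$ and a vector $g(S)$ with
\begin{equation}\label{eq:est}
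|a(S)-f(x^*(y),S)|\le\xi/2,\qquad\|g(S)-\nabla_xf(x^*(y),S)\|\le\xi/2 .
\end{equation}
These are the value and the gradient at $x$.

\vspace{2mm}
\noindent\textbf{Sparsification subroutine.}
\textsc{Sparsify}$(y)$ repeats the following steps while $y$ has at least $d+2$ fractional coordinates.
\begin{enumerate}
\item Call \textsc{Respond}$(y)$ and order $V$ by nonincreasing $y_e$. Put $\tilde w_e=a(V_e+e)-a(V_e)$ and $\tilde J_e=g(V_e+e)-g(V_e)\in\R^d$.
\item Find $u\ne0$, supported on the fractional coordinates, with $\sum_eu_e=0$ and $\sum_eu_e\tilde J_e=0$. These are $d+1$ homogeneous equations, so $u$ exists. Choose its sign so that $\ip{\tilde w+2\tau y}{u}\ge0$.
\item Scale $u$ by the largest positive factor for which $\|u\|_1\le h$ and $y+u\in[0,1]^V$. Replace $y$ by $y+u$.
\end{enumerate}
The equations in Step 2 keep $\|y\|_1$ fixed and, up to the estimation error, prevent the minimizer from exploiting the move.

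\subsection{The Lov\'asz-Greedy Algorithm}

Algorithm~\ref{alg} alternates a growth step with sparsification. The growth step raises the current support toward one and adds a little of the best new element. The number $\beta_t$ plays two roles. It bounds $\up(x_t)$ from above, and $\beta_t-G(y)$ is the rate at which $G$ grows, both up to small errors. For this reason the approximation factor is paid only once for the two players together.

\begin{algorithm}[t]
\caption{Lov\'asz-Greedy}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize} $y=0$.
\For{$t=1$ to $T$}
\State $U\gets\supp y$;\quad $(x_t,a,g)\gets\textsc{Respond}(y)$
\State $e\gets\argmax_{e\notin U}a(U+e)$ \Comment{if $U=V$, omit the terms involving $e$}
\State $\beta_t\gets a(U)+k\,\big(a(U+e)-a(U)\big)$
\State $y\gets\textsc{Sparsify}\big(y+\delta(\one_U-y)+\delta k\one_{\{e\}}\big)$
\EndFor
\State \textbf{Return} $\hat S=\supp y$, and the point $\hat x=x_t$ with the smallest $\beta_t$.
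\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f$ be convex-submodular and satisfy Assumptions~\ref{as:smooth}--\ref{as:bounded}. Algorithm~\ref{alg} is deterministic and runs in time polynomial in $n$, $k$, $K$, $B/\epsilon$, $MR/\epsilon$ and $LR^2/\epsilon$. Its output satisfies $|\hat S|\le K$ and
\[
\lo(\hat S)\ \ge\ \Big(1-\exp\Big(-\frac{K-d}{k+d+1}\Big)\Big)\,\up(\hat x)-\epsilon .
\]
In particular, for $K=k>d$ it is a $\big(1-1/e-O(d/k),\epsilon\big)$-saddle point.
\end{theorem}

If $f$ does not depend on $x$, an approximate saddle point is an approximate maximizer of a monotone submodular function. Hence $1-1/e$ cannot be replaced by a larger constant with polynomially many queries \citep{nw}.

\subsection{Nonsmooth Payoffs}

The algorithm tolerates small errors in values and gradients, so it can be run on a smoothed version of $f$.

\begin{corollary}\label{cor:nonsmooth}
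Let $f:\R^d\times2^V\to\R_+$ be convex and $M$-Lipschitz in $x$ and monotone submodular in $S$. Suppose that $f\le B$ on $\X\times2^V$ and that $\X$ has diameter at most $R$. Then a randomized algorithm that queries only values of $f$ achieves the guarantee of Theorem~\ref{thm:alg} with probability $1-p$. Its running time is polynomial in $n$, $k$, $K$, $B/\epsilon$, $MR/\epsilon$ and $\log(1/p)$.
\end{corollary}

\section{Examples}

\noindent\textbf{Convex facility location.}
\citet{amh} consider $f(x,S)=\sum_i\max_{j\in S}f_{ij}(x)+f_0(x)$ with convex $f_{ij}$ and $f_0$. We take these functions to be nonnegative and read an empty maximum as zero. If $d=o(k)$, then some $k$ facilities have value at least $(1-1/e-o(1))\OPT$ at every $x$. Corollary~\ref{cor:nonsmooth} finds them, up to an additive error, when the functions are Lipschitz. The resulting lower bound on $\OPT$ can be checked by solving one convex program.

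\vspace{2mm}
\noindent\textbf{Finitely many objectives.}
For monotone submodular $f_1,\dots,f_m:2^V\to[0,1]$, take $f(x,S)=\sum_ix_if_i(S)$ on the simplex. For $2\le m\le k$, Theorem~\ref{thm:alg} approximates $\max_{|S|\le k}\min_if_i(S)$ with factor $1-\exp(-\frac{k-m+1}{k+m})$ and additive error $\epsilon$. This affine special case covers the range $m=o(k)$ that \citet{udwani} asked about.

\section{Conclusion}

Convex-submodular games are guaranteed to have pure approximate saddle points exactly when the budget exceeds the dimension. For quasiconvex payoffs and large budgets, the optimal factor is $1-(d/(d+1))^{d+1}$. For convex payoffs with $d=o(k)$, the optimal efficiently attainable factor is $1-1/e$.

Several questions remain open. When $k\to\infty$ and $d/k\to\rho\in(0,1)$, our bounds place the worst-case ratio between $1-e^{-(1-\rho)/(1+\rho)}$ and $1-e^{-(1-\rho)}$. For convex payoffs in a fixed dimension, they determine the limiting ratio only as $1-1/e+\Theta(1/d)$. We also do not know the best factor in Theorem~\ref{thm:matroid}, or whether the quasiconvex case admits an efficient algorithm.

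\begin{thebibliography}{99}\small
\bibitem[Adibi et~al.(2022)]{amh} A.~Adibi, A.~Mokhtari, and H.~Hassani. Minimax optimization: The case of convex-submodular. \emph{AISTATS}, 2022. arXiv:2111.01262.
\bibitem[Ageev and Sviridenko(2004)]{as} A.~Ageev and M.~Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem[Aubin and Ekeland(1976)]{ae} J.-P.~Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1, 1976.
\bibitem[Balkanski et~al.(2026)]{balkanski} E.~Balkanski, P.~D\"utting, F.~Fusco, S.~Lattanzi, A.~Norouzi-Fard, O.~Svensson, and M.~Zadimoghaddam. Consistent submodular maximization with full foresight. arXiv:2611.06223, 2026.
\bibitem[Beck and Fiala(1981)]{bf} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.
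\bibitem[Bohnenblust et~al.(1950)]{bks} H.~F.~Bohnenblust, S.~Karlin, and L.~S.~Shapley. Games with continuous, convex pay-off. In \emph{Contributions to the Theory of Games I}, 1950.
\bibitem[Browder(1968)]{browder} F.~E.~Browder. The fixed point theory of multi-valued mappings in topological vector spaces. \emph{Math. Ann.}, 177, 1968.
\bibitem[Calinescu et~al.(2011)]{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Chekuri et~al.(2010)]{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
\bibitem[Chen et~al.(2017)]{chen} R.~Chen, B.~Lucier, Y.~Singer, and V.~Syrgkanis. Robust optimization for non-convex objectives. \emph{NeurIPS}, 2017.
\bibitem[Edmonds(1970)]{edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
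\bibitem[Farzin et~al.(2026)]{farzin} A.~A.~Farzin, Y.-M.~Pun, P.~Braun, T.~Summers, and I.~Shames. Solving the offline and online min-max problem of non-smooth submodular-concave functions: A zeroth-order approach. arXiv:2601.21243, 2026.
\bibitem[Krause et~al.(2008)]{krause} A.~Krause, H.~B.~McMahan, C.~Guestrin, and A.~Gupta. Robust submodular observation selection. \emph{JMLR}, 9, 2008.
\bibitem[Lov\'asz(1983)]{lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem[Mualem et~al.(2024)]{mualem} L.~Mualem, E.~R.~Elenberg, M.~Feldman, and A.~Karbasi. Submodular minimax optimization: Finding effective sets. \emph{AISTATS}, 2024.
\bibitem[Nemhauser and Wolsey(1978)]{nw} G.~L.~Nemhauser and L.~A.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3, 1978.
\bibitem[Nesterov and Spokoiny(2017)]{ns} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
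\bibitem[Ohsaka and Matsuoka(2022)]{om} N.~Ohsaka and T.~Matsuoka. Reconfiguration problems on submodular functions. \emph{WSDM}, 2022.
\bibitem[Schrijver(2003)]{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Spaeh and Miyauchi(2025)]{sm} F.~Spaeh and A.~Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.
\bibitem[Staib et~al.(2019)]{staib} M.~Staib, B.~Wilder, and S.~Jegelka. Distributionally robust submodular maximization. \emph{AISTATS}, 2019.
\bibitem[Starr(1969)]{starr} R.~M.~Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37, 1969.
\bibitem[Udwani(2018)]{udwani} R.~Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. \emph{NeurIPS}, 2018.
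\bibitem[Zhang et~al.(2024)]{zhang} Q.~Zhang, Z.~Wan, Z.~Deng, Z.~Chen, X.~Sun, J.~Zhang, and Y.~Yang. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:select}: Continuous Selection}\label{app:select}

Let $\X$ and $f$ be as in Theorem~\ref{thm:select}. The sets $S_\theta(y)$ and $S_\theta(y')$ differ only for $\theta$ in a set of measure at most $\|y-y'\|_1$. Hence $F(x,y)=\sum_S\lambda_S(y)f(x,S)$ with continuous weights $\lambda_S\ge0$, and $F$ is jointly lower semicontinuous. The next two lemmas do not use the hypothesis on $\up$.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $y:\X\to[0,1]^V$ and $c:\X\to\R$ be continuous, with $F(x,y(x))>c(x)$ for all $x$.
\begin{enumerate}
\item[(a)] There is a continuous $y':\X\to[0,1]^V$ such that, for all $x$, we have $F(x,y'(x))>c(x)$, $\|y'(x)\|_1=\|y(x)\|_1$, and $y'(x)$ has at most $d+1$ fractional coordinates.
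\item[(b)] If $y$ takes values in a polytope $P\subseteq[0,1]^V$, there is a continuous $y':\X\to P$ such that, for all $x$, we have $F(x,y'(x))>c(x)$ and $y'(x)$ lies in a face of $P$ of dimension at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a continuous separating direction.}
The set $Z=\{(x,z)\in\X\times[0,1]^V:F(x,z)\le c(x)\}$ is compact. Each fiber $Z_x=\{z:(x,z)\in Z\}$ is compact and convex and does not contain $y(x)$. For $v\in\R^V$ let
\[
\Omega_v=\{x\in\X:\ip{v}{z-y(x)}<0\text{ for all }z\in Z_x\}.
\]
By the separation theorem, these sets cover $\X$. Each is open in $\X$, because its complement is the projection of the compact set $\{(x,z)\in Z:\ip{v}{z-y(x)}\ge0\}$. Take a finite subcover and average its vectors with a subordinate partition of unity. This gives a continuous map $v:\X\to\R^V$ with $\ip{v(x)}{z-y(x)}<0$ on $Z$. By compactness there is $\mu>0$ such that
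\begin{equation}\label{eq:sep}
\ip{v(x)}{z-y(x)}<-\mu\qquad\text{for all }(x,z)\in Z,
\end{equation}
and \eqref{eq:sep} persists under all sufficiently small uniform perturbations of $v$.

\emph{Step 2: general position.}
Define a finite family $\mathcal W$ of subspaces of $\R^V$ as follows. In case (a), for each set of $d+2$ coordinates, include the space of vectors that are supported on that set and sum to zero. In case (b), include the direction space of each face of $P$ of dimension greater than $d$. Every $W\in\mathcal W$ has dimension at least $d+1$. Let $\pi_W$ be the orthogonal projection onto $W$.

By the Weierstrass theorem we may assume that $v$ is a polynomial map. Since $\X\subset\R^d$, the set $\pi_W(v(\X))$ then has measure zero in $W$. So for almost every $b\in\R^V$ we have $\pi_W(v(x)+b)\ne0$ for all $x\in\X$ and all $W\in\mathcal W$. Add a small such $b$ to $v$. Then \eqref{eq:sep} still holds, and by compactness there is $\nu>0$ with
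\begin{equation}\label{eq:gen}
\|\pi_Wv(x)\|\ge\nu\qquad\text{for all }x\in\X,\ W\in\mathcal W.
\end{equation}

\emph{Step 3: moving far in that direction.}
Let $P(x)=\{z\in[0,1]^V:\|z\|_1=\|y(x)\|_1\}$ in case (a), and $P(x)=P$ in case (b). Choose $0<\lambda<\min\{2\mu/n,\ \nu/\sqrt n\}$ and put
\[
y'(x)=\argmax_{z\in P(x)}\Big\{\ip{v(x)}{z}-\frac\lambda2\|z\|^2\Big\}.
\]
The maximizer is unique. The set $P(x)$ varies continuously in the Hausdorff metric, because in case (a) a point can be moved to a nearby level along the segment toward $0$ or toward $\one_V$. Thus $y'$ is continuous, by Berge's maximum theorem.

Comparing with $y(x)\in P(x)$ gives $\ip{v(x)}{y'(x)-y(x)}\ge-\lambda n/2>-\mu$. By \eqref{eq:sep}, the pair $(x,y'(x))$ is not in $Z$, so $F(x,y'(x))>c(x)$.

Finally, suppose that $y'(x)$ has at least $d+2$ fractional coordinates in case (a), or lies in the relative interior of a face of dimension greater than $d$ in case (b). Then there is $W\in\mathcal W$ such that $y'(x)+u\in P(x)$ for all small $u\in W$. Optimality gives $\pi_W(v(x)-\lambda y'(x))=0$. Hence $\|\pi_Wv(x)\|\le\lambda\sqrt n<\nu$, which contradicts \eqref{eq:gen}.
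\end{proof}

The indicator of $O\cup\supp y$ is not continuous in $y$. We replace it by the vector $z=z_\zeta(y,O)$, where $\zeta\in(0,1)$ and
\[
z_e=1\quad(e\in O),\qquad z_e=\min\{1,y_e/\zeta\}\quad(e\notin O).
\]
This vector is continuous in $y$ and satisfies $z\le\one_O+\one_{\supp y}$.

\begin{lemma}[Growth]\label{lem:grow}
If $a,b\ge0$ and $a+b\le1$, then
\[
F\big(x,\,ay+b\,z_\zeta(y,O)\big)\ge aF(x,y)+bf(x,O)-\zeta .
\]
\end{lemma}

\begin{proof}
Let $z=z_\zeta(y,O)$ and $y^+=ay+bz$. For $\theta<b$ we have $S_\theta(y^+)\supseteq O$. If $a>0$ and $\theta\in[\zeta,1)$, then $y_e>\theta$ implies $z_e=1$ and $y^+_e>b+a\theta$. Thus $S_{b+a\theta}(y^+)\supseteq S_\theta(y)$. Since $f(x,\cdot)$ is monotone with values in $[0,1]$,
\[
F(x,y^+)\ge bf(x,O)+a\int_\zeta^1f(x,S_\theta(y))\,d\theta\ge bf(x,O)+aF(x,y)-\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
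We may assume $\epsilon<1$. Put $\ell=K-d$, $\kappa=k+d+1$, $s=\ell/\kappa$ and $\eta=\epsilon/2$. The sets $\{x:f(x,O)>1-\eta\}$ with $|O|\le k$ form an open cover of $\X$. Triangulate a cube containing $\X$ so finely that every vertex star has diameter less than a Lebesgue number of this cover. Let $p_1,\dots,p_N$ be the piecewise linear hat functions of the vertices, restricted to $\X$, omitting those that vanish on $\X$. They are continuous and nonnegative, they sum to one, and at most $d+1$ of them are positive at any point. For each $i$ there is a set $O_i$ with $|O_i|\le k$ such that
\begin{equation}\label{eq:cover}
p_i(x)>0\quad\Longrightarrow\quad f(x,O_i)>1-\eta .
\end{equation}

Let $q_i=\min\{1,sp_i\}$ and $\zeta=\eta/(N+1)$, and define
\[
c_i=(1-\eta)\Big(1-\prod_{j\le i}(1-q_j)\Big)-(i+1)\zeta\qquad(0\le i\le N).
\]
We construct continuous maps $y_0,\dots,y_N:\X\to[0,1]^V$ such that, at every $x$,
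\begin{enumerate}
\item[(i)] $y_i$ has at most $d+1$ fractional coordinates;
\item[(ii)] $\|y_i\|_1\le\kappa\sum_{j\le i}q_j$;
\item[(iii)] $F(x,y_i)>c_i$.
\end{enumerate}
The map $y_0=0$ has these properties. Given $y_{i-1}$, let $z=z_\zeta(y_{i-1},O_i)$ and $y^+=(1-q_i)y_{i-1}+q_iz$. The map $y^+$ is continuous. By (i),
\[
\|z\|_1\le k+|\supp y_{i-1}|\le\|y_{i-1}\|_1+\kappa,
\]
so $\|y^+\|_1\le\|y_{i-1}\|_1+\kappa q_i$. By Lemma~\ref{lem:grow}, (iii) and \eqref{eq:cover},
\[
F(x,y^+)>(1-q_i)c_{i-1}+q_i(1-\eta)-\zeta\ge c_i .
\]
Applying Lemma~\ref{lem:sparse}(a) to $y^+$ and $c_i$ gives $y_i$.

Take $y=y_N$. By (ii), $\|y(x)\|_1\le\kappa s=\ell$. If $y(x)$ is integral, its support has at most $\ell$ elements. Otherwise it has at most $\ell-1$ coordinates equal to one and at most $d+1$ fractional coordinates. In both cases $|\supp y(x)|\le\ell+d=K$.

It remains to bound $\prod_j(1-q_j(x))$. The product is zero if some $sp_j(x)\ge1$. Otherwise it is a product of $d+1$ positive factors with sum $d+1-s$, after padding with ones if necessary. By the inequality of arithmetic and geometric means, it is then at most $(1-s/(d+1))^{d+1}$. In both cases,
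\[
F(x,y(x))>c_N(x)\ge(1-\eta)\psi_d(s)-\eta\ge\psi_d(s)-\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}: The Minimax Theorem}

Quasiconvexity enters only through the following lemma.

\begin{lemma}\label{lem:brouwer}
Let $f$ be quasiconvex-submodular with values in $[0,1]$, and let $\mathcal F\subseteq2^V$ be closed under taking subsets. Suppose that $y:\X\to[0,1]^V$ is continuous, with $\supp y(x)\in\mathcal F$ and $F(x,y(x))\ge\alpha$ for all $x$. Then $\max_{S\in\mathcal F}\lo(S)\ge\alpha$.
\end{lemma}

\begin{proof}
Let $c=\max_{S\in\mathcal F}\lo(S)$. For each $S\in\mathcal F$ choose $x_S\in\X$ with $f(x_S,S)\le c$. Fix $\eta\in(0,1)$ and define
\[
\Phi(x)=\frac1\eta\int_0^\eta x_{S_\theta(y(x))}\,d\theta .
\]
All the level sets belong to $\mathcal F$, so $\Phi$ is well defined and maps $\X$ into itself. It is continuous, because the integrands for $x$ and $x'$ differ on a set of measure at most $\|y(x)-y(x')\|_1$. By Brouwer's theorem, $\Phi$ has a fixed point $\bar x$.

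Let $A=S_\eta(y(\bar x))$. Then $\bar x$ is a convex combination of points $x_S$ with $S\supseteq A$. Each of them satisfies $f(x_S,A)\le f(x_S,S)\le c$. Quasiconvexity of $f(\cdot,A)$ gives $f(\bar x,A)\le c$. Since $S_\theta(y(\bar x))\subseteq A$ for $\theta\ge\eta$, we obtain $\alpha\le F(\bar x,y(\bar x))\le\eta+c$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We may assume $\OPT>0$. Replace $f$ by $\min\{1,f/\OPT\}$. Truncation preserves monotone submodularity and closed convex sublevel sets, and the new function has $\up\equiv1$. Apply Theorem~\ref{thm:select}, and then Lemma~\ref{lem:brouwer} with $\mathcal F=\{S:|S|\le K\}$. This gives $\max_{|S|\le K}\lo(S)\ge\psi_d(\frac{K-d}{k+d+1})-\epsilon$ for every $\epsilon>0$. Let $\epsilon\to0$ and undo the normalization.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: Upper Bounds}\label{app:upper}

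Below, $A_0,A_1,\dots$ are disjoint sets of size $k$, and $a_i=a_i(S)=|S\cap A_i|/k$.

\vspace{2mm}
\noindent\textbf{Part (a).}
Let $V=A_0\cup\dots\cup A_d$ and $\X=\{x\in\R_+^{d+1}:\sum_ix_i=d+1\}$. Define
\[
f(x,S)=1-\prod_{i=0}^d(1-x_ia_i)_+ .
\]
The gain from adding $e\in A_i\setminus S$ is
\[
\big[(1-x_ia_i)_+-(1-x_ia_i-x_i/k)_+\big]\prod_{j\ne i}(1-x_ja_j)_+ .
\]
Every factor is nonnegative and nonincreasing in $S$, so $f(x,\cdot)$ is monotone and submodular. For $c<1$, the set $\{x:f(x,S)\le c\}$ is described by $x_ia_i<1$ for all $i$ and $\sum_i\ln(1-x_ia_i)\ge\ln(1-c)$. It is therefore convex. For $c\ge1$ it is all of $\X$.

Every $x\in\X$ has a coordinate $x_i\ge1$, and then $f(x,A_i)=1$. Thus $\OPT=1$. Now fix $S$. If some $a_i=0$, putting all the mass of $x$ on coordinate $i$ gives $f(x,S)=0$. Otherwise let $H$ be the harmonic mean of $a_0,\dots,a_d$ and take $x_i=H/a_i$. This point lies in $\X$. Since $H$ is at most the arithmetic mean $|S|/(k(d+1))$, we get $f(x,S)=1-(1-H)^{d+1}\le\psi_d(|S|/k)$.

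For Remark~\ref{rem:xos}, use $f(x,S)=\max_ix_ia_i$ on the same domain. Again $\OPT=1$, and the same choices of $x$ give $\lo(S)\le1/(d+1)$ whenever $|S|\le k$.

\vspace{2mm}
\noindent\textbf{Parts (b) and (c).}
Let $0\le j\le d$, and let $h_0,\dots,h_j$ be monotone submodular functions on $A_0\cup\dots\cup A_j$ with values in $[0,1]$. Let $\omega$ be the value of \eqref{eq:main} for $\sum_{i\le j}x_ih_i$ on the probability simplex. Add new elements $e_{j+1},\dots,e_d$, which do not affect the $h_i$. For a large number $C$, define on the probability simplex in $\R^{d+1}$
\[
f(x,S)=\sum_{i\le j}x_ih_i(S)+C\sum_{i>j}x_i\,\one[e_i\in S].
\]
If $x_i\ge1/C$ for some $i>j$, then $\up(x)\ge1\ge\omega$. Otherwise $\up(x)\ge(1-d/C)\omega$. Hence $\OPT\ge(1-d/C)\omega$. Moreover $\lo(S)\le\min_ih_i(S)$, and a feasible set with $\lo(S)>0$ must contain all the new elements. Such a set has
\[
\sum_ia_i\le s:=\frac{k-d+j}{k}\le1 .
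\]

For (b), take $j=0$ and $h_0=a_0$. Then $\omega=1$, and every feasible set has $\lo(S)\le(k-d)_+/k$. Let $C\to\infty$.

For (c), take $h_i=1-\prod_{l\ne i}(1-a_l)$, where $l$ ranges over $0,\dots,j$. On the probability simplex in $\R^{j+1}$ we have $\sum_ix_ih_i(A_l)=1-x_l$, so $\omega\ge j/(j+1)$. Suppose that $\sum_la_l\le s$, and let $a_i$ be the largest of the $a_l$. If $a_i=1$, then $h_i(S)=0$. Otherwise
\[
\sum_{l\ne i}\ln(1-a_l)\ge-\sum_{l\ne i}\frac{a_l}{1-a_l}\ge-\frac{s-a_i}{1-a_i}\ge-s ,
\]
so $h_i(S)\le1-e^{-s}$. Let $C\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:matroid}: Matroid Constraints}

Normalize as in the proof of Theorem~\ref{thm:minimax}, so that $0\le f\le1$ and $\max_{O\in\I}f(x,O)=1$ for all $x$. Let $r$ be the rank function of the matroid, write $y(A)=\sum_{e\in A}y_e$, and put
\[
P=\{y\in[0,1]^V:y(A)\le r(A)+d\text{ for all }A\subseteq V\}.
\]
This is the independence polytope of the matroid with rank function $\min\{|A|,r(A)+d\}$, which is the union of $(V,\I)$ with a uniform matroid. Adjacent vertices of a matroid independence polytope differ by adding, deleting or exchanging one element \citep[Chapter~40]{schrijver}.

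We claim that if $y$ lies in a face $Q$ of $P$ with $\dim Q\le d$, then
\begin{equation}\label{eq:face}
|\supp y|\le\|y\|_1+d .
\end{equation}
Let $\one_J$ be a vertex of $Q$ with $|J|$ smallest, so that $|J|\le\|y\|_1$. The direction space of $Q$ is spanned by at most $d$ edges at $\one_J$, and each of them involves at most one element outside $J$. Since $y-\one_J$ lies in this space, $\supp y$ has at most $d$ elements outside $J$. This proves \eqref{eq:face}.

Fix $\eta\in(0,1)$. Choose $p_1,\dots,p_N$ and $O_1,\dots,O_N\in\I$ satisfying \eqref{eq:cover}, as in Appendix~\ref{app:select}. Put $q_i=\min\{1,Np_i\}$, so that at every point some $q_i$ equals one. Let $\zeta=\eta/(N+1)$ and
\[
c_i=\frac{1-\eta}{2}\Big(1-\prod_{j\le i}(1-q_j)\Big)-(i+1)\zeta .
\]
Starting from $y_0=0$, we construct continuous maps $y_i$ that take values in faces of $P$ of dimension at most $d$ and satisfy $F(x,y_i)>c_i$.

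Given $y_{i-1}$, let $U=\supp y_{i-1}$ and $z=z_\zeta(y_{i-1},O_i)$. By \eqref{eq:face}, the nonnegative vector $\one_U-y_{i-1}$ has total mass at most $d$. Hence, for every $A$,
\[
z(A)\le|O_i\cap A|+|U\cap A|\le r(A)+y_{i-1}(A)+d\le2\big(r(A)+d\big).
\]
So $z/2\in P$, and $y^+=(1-q_i)y_{i-1}+q_iz/2$ also lies in $P$. Lemma~\ref{lem:grow} gives
\[
F(x,y^+)>(1-q_i)c_{i-1}+q_i(1-\eta)/2-\zeta\ge c_i ,
\]
and Lemma~\ref{lem:sparse}(b) yields $y_i$.

At the end, $F(x,y_N(x))>1/2-2\eta$ for all $x$. By \eqref{eq:face}, the support $U$ of $y_N(x)$ has $|U|\le y_N(x)(U)+d\le r(U)+2d$. Thus $U$ belongs to the family $\mathcal F$ of sets that become independent after deleting at most $2d$ elements. This family is closed under taking subsets. Apply Lemma~\ref{lem:brouwer} and let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}: Lov\'asz-Greedy Convergence}\label{app:alg}

\noindent\textbf{Implementing the response.}
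The function $F(\cdot,y)$ is a convex combination of at most $n+1$ functions $f(\cdot,S)$. So the objective in \eqref{eq:G} is $\sigma$-strongly convex and $(L+\sigma)$-smooth. A projected gradient step of size $1/(L+\sigma)$ shrinks the distance to $x^*(y)$ by the factor $L/(L+\sigma)$. Suppose, more generally, that values and gradients of $f$ are available only with error $\nu$. After $j$ steps the distance is then at most $(L/(L+\sigma))^jR+\nu/\sigma$. Let $\Lambda=\max\{L,M\}$. If
\begin{equation}\label{eq:nu}
\nu\le\min\Big\{\frac\xi4,\frac{\sigma\xi}{8\Lambda}\Big\},
\end{equation}
then $O((1+L/\sigma)\log(2+\Lambda R/\xi))$ steps bring the distance below $\xi/(4\Lambda)$. This gives all the guarantees of \textsc{Respond}, including \eqref{eq:est}. The rest of the proof uses only these guarantees.

\begin{lemma}\label{lem:step}
Let $y$ and $y+u$ lie in $[0,1]^V$, with $\|u\|_1\le h$. Let $w$ be defined as in \eqref{eq:edmonds} by any order in which $y$ is nonincreasing, and put $x^*=x^*(y)$. Then
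\[
G(y+u)\ge G(y)+\ip{w(x^*)}{u}-\frac1\sigma\Big\|\sum_eu_e\nabla w_e(x^*)\Big\|^2 .
\]
\end{lemma}

\begin{proof}
Let $b=\|\sum_eu_e\nabla w_e(x^*)\|$. Fix $x\in\X$ and put $r=\|x-x^*\|$. By \eqref{eq:edmonds} and strong convexity,
\[
F(x,y+u)+\frac\sigma2\|x-x_0\|^2\ge G(y)+\frac\sigma2r^2+\ip{w(x)}{u}.
\]
The gradient of $x\mapsto\ip{w(x)}{u}$ is Lipschitz with constant $2L\|u\|_1\le\sigma/2$. Therefore $\ip{w(x)}{u}\ge\ip{w(x^*)}{u}-br-\sigma r^2/4$. The lemma follows from $\sigma r^2/4-br\ge-b^2/\sigma$.
\end{proof}

\begin{lemma}\label{lem:sparsify}
\textsc{Sparsify}$(y)$ stops after polynomially many steps. Its output $y'$ has at most $d+1$ fractional coordinates, and satisfies $\|y'\|_1=\|y\|_1$ and $G(y')\ge G(y)-2\tau n$.
\end{lemma}

\begin{proof}
Every step preserves $\|y\|_1$. Consider one step $u$, and note that $\|u\|_1\le1$. By \eqref{eq:est} and the choice of $u$,
\[
\ip{w(x^*)}{u}\ge\ip{\tilde w}{u}-\xi,\qquad\Big\|\sum_eu_e\nabla w_e(x^*)\Big\|\le\xi .
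\]
Since $\xi\le\sigma$, Lemma~\ref{lem:step} gives $G(y+u)\ge G(y)+\ip{\tilde w}{u}-2\xi$. For the potential $\Psi(y)=G(y)+\tau\|y\|^2$, the choice of sign then yields
\[
\Psi(y+u)-\Psi(y)\ge\ip{\tilde w+2\tau y}{u}+\tau\|u\|^2-2\xi\ge\tau\|u\|^2-2\xi .
\]
If $\|u\|_1=h$, then $\Psi$ increases by at least $\tau h^2/n-2\xi\ge\tau h^2/(2n)$. Any other step makes a coordinate integral, and that coordinate is not changed again during the call. So there are at most $n$ steps of the second kind, and together they decrease $\Psi$ by at most $2n\xi\le\tau$.

Since $0\le\Psi\le B+\epsilon/2+\tau n$, the number of steps is at most $n+2n(B+\epsilon/2+2\tau n)/(\tau h^2)$. Finally,
\[
G(y')\ge\Psi(y')-\tau n\ge\Psi(y)-\tau-\tau n\ge G(y)-2\tau n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $y^t$ be the vector after iteration $t$, with $y^0=0$. Consider iteration $t$, and write $y=y^{t-1}$, $x^*=x^*(y)$ and $u=\delta(\one_U-y)+\delta k\one_{\{e\}}$. If $U=V$, all terms involving an element outside $U$ are omitted.

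\emph{Size.}
The vector $y$ has at most $d+1$ fractional coordinates, so $\|u\|_1\le\delta\kappa=\ell/T\le h\le1$. In particular $\delta k\le1$, and $y+u\in[0,1]^V$. Summing over the iterations gives $\|y^T\|_1\le\ell$. Since $y^T$ has at most $d+1$ fractional coordinates and $\ell$ is an integer, $|\hat S|\le\ell+d=K$.

\emph{The upper bound.}
By monotonicity and submodularity,
\[
\up(x^*)\le f(x^*,U)+k\max_{e'\notin U}\big(f(x^*,U+e')-f(x^*,U)\big).
\]
By \eqref{eq:est}, the right side is at most $\beta_t+(k+\frac12)\xi$. As $\up$ is $M$-Lipschitz on $\X$, we get $\up(x_t)\le\beta_t+(k+1)\xi$. By the choice of $\hat x$,
\begin{equation}\label{eq:beta}
\beta_t\ge\up(\hat x)-(k+1)\xi\qquad\text{for every }t.
\end{equation}

\emph{Progress.}
Order $V$ by nonincreasing $y$, with $e$ immediately after $U$. By \eqref{eq:edmonds}, \eqref{eq:est} and $F(x^*,y)\le G(y)$,
\begin{align*}
\ip{w(x^*)}{u}&=\delta\Big(f(x^*,U)-F(x^*,y)+k\big(f(x^*,U+e)-f(x^*,U)\big)\Big)\\
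&\ge\delta\big(\beta_t-(k+1)\xi-G(y)\big).
\end{align*}
Also $\|\sum_{e'}u_{e'}\nabla w_{e'}(x^*)\|\le2M\delta\kappa$. Combining Lemmas~\ref{lem:step} and~\ref{lem:sparsify} with \eqref{eq:beta},
\[
G(y^t)\ge(1-\delta)G(y^{t-1})+\delta\up(\hat x)-\delta\Big(2(k+1)\xi+\frac{4M^2\delta\kappa^2}{\sigma}+\frac{2\tau n}{\delta}\Big).
\]
By \eqref{eq:par}, the three terms in the last parentheses are at most $\epsilon/8$, $\epsilon/4$ and $\epsilon/8$. For the first of them we use $\xi\le\delta\epsilon/16$ and $\delta(k+1)\le1$. Since $G(y^0)\ge0$ and $\delta T=\ell/\kappa$, induction gives
\[
G(y^T)\ge\big(1-(1-\delta)^T\big)\Big(\up(\hat x)-\frac\epsilon2\Big)\ge\big(1-e^{-\ell/\kappa}\big)\up(\hat x)-\frac\epsilon2 .
\]
Every level set of $y^T$ is contained in $\hat S$. Hence, for all $x\in\X$,
\[
f(x,\hat S)\ge F(x,y^T)\ge G(y^T)-\frac{\sigma R^2}{2}\ge\big(1-e^{-\ell/\kappa}\big)\up(\hat x)-\epsilon .
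\]
The bound on the running time follows from \eqref{eq:par}, Lemma~\ref{lem:sparsify} and the cost of \textsc{Respond}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nonsmooth}: Nonsmooth Payoffs}

Let $Z$ be a standard Gaussian vector in $\R^d$, let $\rho=\epsilon/(2M\sqrt d)$, and put $f_\rho(x,S)=\mathbb E f(x+\rho Z,S)$. Averaging preserves convexity, monotonicity, submodularity and the Lipschitz constant. By \citet{ns}, we have $f\le f_\rho\le f+\rho M\sqrt d=f+\epsilon/2$, the gradient of $f_\rho(\cdot,S)$ is $(M\sqrt d/\rho)$-Lipschitz, and
\[
\nabla_xf_\rho(x,S)=\frac1\rho\,\mathbb E\big[\big(f(x+\rho Z,S)-f(x,S)\big)Z\big].
\]
One sample of the value has variance at most $M^2\rho^2d$. One sample of the gradient has second moment at most $M^2d(d+2)$.

Run Algorithm~\ref{alg} on $f_\rho$ with accuracy $\epsilon/2$. Let $Q$ be the polynomial bound from Appendix~\ref{app:alg} on the number of value and gradient queries, which holds as long as every answer has the accuracy in \eqref{eq:nu}. A coordinatewise median of sample means attains this accuracy with probability $1-p/Q$ from polynomially many samples. We stop the algorithm if it exceeds $Q$ queries. With probability at least $1-p$ all answers are accurate, and the conclusion of Theorem~\ref{thm:alg} holds for $f_\rho$. Passing from $f_\rho$ back to $f$ does not increase $\up(\hat x)$ and decreases $\lo(\hat S)$ by at most $\epsilon/2$. \qed

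\end{document}
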